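\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{question}{Question}

\newcommand{\bits}{\{0,1\}}
\newcommand{\dimFS}{\dim_{FS}}
\newcommand{\dimPD}{\dim_{PD}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{center}
{\Large The Separation Factor of a Pushdown Gambler}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Doty and Nichols showed that, for rational $0<d<1$, a sequence of finite-state dimension $d$ can have pushdown dimension at most $\frac12 d$. This paper asks which factors can take the place of $\frac12$ when the gambler is fixed. The \emph{separation factor} of a pushdown gambler at $d$ is the best dimension bound that it gives on sequences of finite-state dimension at least $d$, divided by $d$. We show that, for every rational $0<d<1$, a real number greater than $\frac12$ is a separation factor at $d$ if and only if it is left-computably enumerable. Whether a given gambler has factor less than 1 is $\Sigma^0_2$-complete. For $d=1$ we show that it is undecidable whether a given pushdown gambler, with $\lambda$-transitions allowed, succeeds on some normal sequence.
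\end{abstract}

\section{Introduction}

Lutz \cite{lutz} characterized Hausdorff dimension by a betting game in which the gambler's capital is taxed after every bet. Limiting the gambler to a finite automaton gives the finite-state dimension $\dimFS(S)$ of an individual sequence $S$ \cite{fsd}. Allowing it a stack as well gives the pushdown dimension $\dimPD(S)$. Doty and Nichols \cite{dn} proved that the stack helps: for each rational $0<d<1$, some sequence has $\dimFS(S)=d$ and $\dimPD(S)\le\frac12 d$. Pushdown compressors were then studied in \cite{ammp}. It is now known that nondeterministic \cite{bch}, and even deterministic \cite{cp}, pushdown transducers can compress a normal sequence.

These separations are proved by designing a machine together with a sequence that suits it, and Doty and Nichols attribute their factor $\frac12$ to the gambler that they happened to design. We ask what factors other gamblers have. Given a pushdown gambler $P$, let $\varphi_d(P)$ be the best dimension bound that $P$ gives on sequences of finite-state dimension at least $d$, divided by $d$. Which numbers arise in this way? Can one at least tell from $P$ whether $\varphi_d(P)<1$, so that $P$ witnesses a separation?

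There are reasons to expect tame answers. No finite-state gambler succeeds on a normal sequence \cite{ss}, and the behavior of strongly connected probabilistic finite-state gamblers on normal sequences can be classified effectively \cite{bcg}. Moreover, the logarithm of a pushdown gambler's capital is a sum of weights along its run, and it is decidable whether a pushdown system has a run satisfying finitely many rational mean-payoff constraints \cite{cv}.

We show instead that, for every rational $0<d<1$, the real values of $\varphi_d$ above $\frac12$ are exactly the left-computably enumerable reals above $\frac12$. For example, some gambler has factor exactly $(1+\Omega)/2$, where $\Omega$ is Chaitin's halting probability. Our gamblers are of the same kind as that of \cite{dn}: they push until they see a marker, pop until the stack is empty, and start over. It follows that the property $\varphi_d(P)<1$ is $\Sigma^0_2$-complete. At $d=1$, where every marker string has positive frequency, we do not determine the set of factors. We do show, using $\lambda$-transitions, that no algorithm distinguishes gamblers with $\varphi_1(P)<\frac12+\epsilon$ from gamblers whose capital tends to 0 on every normal sequence.

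The form of our main theorem follows Hochman and Meyerovitch's characterization of the entropies of multidimensional shifts of finite type \cite{hm}. The closest technical predecessor is the theorem of Chistikov, Kiefer, Murawski, and Purser \cite{bigo} that the extremal ratio of two weighted automata cannot be approximated. We need to give that ratio a prescribed value (Lemma \ref{lem-ratio}). We use their device of repeating blocks, along with the classical encoding of Diophantine equations in weighted automata \cite{salomaa}. The ratio then becomes a limit on how fast a gambler can empty its stack.

Sections \ref{prelim} and \ref{dimension} fix notation and define the separation factor. Section \ref{values} gives the results and the main construction, and section \ref{conclusion} lists open questions. Proofs are collected in the appendix.

\section{Preliminaries}
\label{prelim}

Logarithms are base 2, and $\lambda$ is the empty string. For a sequence $S$, we write $S[i..j]$ for its $i$th through $j$th characters and $S_n$ for $S[1..n]$.

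Let $A$ be a finite alphabet. A sequence over an alphabet containing $A$ is \emph{normal over $A$} if every $w\in A^*$ occurs in it with limiting frequency $|A|^{-|w|}$. Characters outside $A$ are thus permitted, with density 0. A \emph{normal} sequence is a binary sequence that is normal over $\bits$. It is classical that a binary sequence is normal if and only if, read in blocks of $l$ bits, it is normal over $\bits^l$.

\begin{lemma}
\label{lem-normal}
\begin{enumerate}
\item Let $S$ be normal over $A$, let $w\in A^*$, and let $I_n\subseteq\{1,\dots,n\}$ be a union of $o(n)$ intervals. Then $|A|^{-|w|}|I_n|+o(n)$ occurrences of $w$ in $S$ start in $I_n$.
\item Let $S$ be obtained by interleaving two sequences normal over $A$ and inserting further characters, with $o(n)$ switches and insertions in $S_n$. Then $S$ is normal over $A$.
\end{enumerate}
\end{lemma}

A real $r$ is \emph{left-c.e.} if $\{q\in\Q: q<r\}$ is computably enumerable (c.e.), and \emph{right-c.e.} if $\{q\in\Q:q>r\}$ is c.e. We use the following standard results, all of which are effective.

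\begin{itemize}
\item The vectors of character counts of the strings in a context-free language form a semilinear set \cite{parikh}. Hence it is decidable whether one of them satisfies a given finite system of rational linear inequalities.
\item For every c.e.\ set $E\subseteq\N^2$ there is an integer polynomial $D(p,q,\vec y)$ such that, for $p,q\in\N$, we have $(p,q)\in E$ if and only if $D(p,q,\vec y)=0$ for some tuple $\vec y$ of natural numbers \cite{mat}.
\item The $\N$-rational functions $\Delta^*\to\N$ include the constants and the character counts. They are closed under sum, pointwise product, Cauchy product, and iteration of functions vanishing at $\lambda$. Each one that vanishes at $\lambda$ counts the accepting paths of a nondeterministic finite automaton, with parallel edges allowed \cite{salomaa}.
\end{itemize}

From ergodic theory we use Poincar\'e recurrence, the formulas of Kac and Abramov for induced systems, and the fact that the entropy of a stationary process is the average of the entropies of its ergodic components; see \cite{down}.

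\section{Dimension}
\label{dimension}

\subsection{Pushdown dimension}

A \emph{pushdown gambler} (PDG) $P$ \cite{dn} is a deterministic pushdown automaton with input alphabet $\bits$, state set $Q$, and stack alphabet $\Gamma$, together with a rational probability measure $\beta(q,\gamma)$ on $\bits$ for each $(q,\gamma)\in Q\times\Gamma$. Each transition replaces the top stack symbol by a string. A \emph{$\lambda$-transition} reads no input. When $P$ reads the bit $b$ in state $q$ with $\gamma$ on top of the stack, its \emph{bet} on that bit is $\beta(q,\gamma)(b)$.

Let $\loss_P(w)$ be minus the logarithm of the product of the bets of $P$ on the bits of $w$. It is $\infty$ if one of these bets is 0 or if $P$ fails to read all of $w$. The $s$-gale of $P$ has the value $2^{s|w|-\loss_P(w)}$ at $w$; for $s=1$ this is the \emph{capital} of $P$. We say that $P$ \emph{$s$-succeeds} on $S$ if its $s$-gale is unbounded on the prefixes of $S$, and that it \emph{succeeds} if it 1-succeeds. Put
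$$
\dim_P(S)=\inf\{s\ge 0: P \text{ $s$-succeeds on } S\}=\liminf_{n\to\infty}\frac{\loss_P(S_n)}{n}.
$$
Then $\dimPD(S)=\inf_P\dim_P(S)$.

\subsection{Finite-state dimension}

The same infimum over gamblers that do not use their stacks is $\dimFS(S)$. We need its description by entropy, which combines Lemma 4.1 and Theorem 4.4 of \cite{dn}; see also \cite{bhv}.

\begin{lemma}[\cite{dn}]
\label{lem-entropy}
Read the binary sequence $S$ as a sequence of $l$-bit characters, and let $H_{j,n}$ be the entropy of the empirical distribution of the substrings of $j$ characters among its first $n$ characters. Then
$$
\dimFS(S)=\inf_{j\ge1}\ \liminf_{n\to\infty}\frac{H_{j,n}}{jl}.
$$
In particular, $\dimFS(S)=1$ if and only if $S$ is normal.
\end{lemma}

The formula is stated in \cite{dn} with a limit over $j$, which equals the infimum by subadditivity of entropy.

\subsection{The separation factor}

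\begin{definition}[separation factor]
Let $P$ be a PDG and let $0<d\le1$. The \emph{separation factor of $P$ at $d$} is
$$
\varphi_d(P)=\frac1d\,\inf\{\dim_P(S): S\in\bits^\infty,\ \dimFS(S)\ge d\}\ \in[0,\infty].
$$
\end{definition}

Thus $\varphi_d(P)<1$ means that, for some $s<d$, the gambler $P$ $s$-succeeds on some sequence of finite-state dimension at least $d$. No finite-state gambler can do this. The main theorem of \cite{dn} implies that $\inf_P\varphi_d(P)\le\frac12$ for rational $0<d<1$.

\section{The values of the separation factor}
\label{values}

\subsection{Approximation from below}

The definition of $\varphi_d(P)$ quantifies over all infinite sequences, and the condition $\dimFS(S)\ge d$ imposes infinitely many constraints on their long prefixes. Nevertheless, every strict lower bound on the factor can be verified in finite time.

\begin{lemma}
\label{lem-leftce}
The set of triples $(P,d,q)$ such that $P$ is a PDG, $d\in(0,1]\cap\Q$, $q\in\Q$, and $\varphi_d(P)>q$ is c.e.
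\end{lemma}

\subsection{Locks and keys}
\label{sec-locks}

We first store a real number in a pair of finite automata.

\begin{lemma}
\label{lem-ratio}
Let $\frac23<\alpha<\frac43$ be right-c.e. From a program enumerating the rationals above $\alpha$, one can compute nondeterministic finite automata $\mathcal A$ and $\mathcal B$ whose numbers $a(x)$ and $b(x)$ of accepting paths on input $x$ satisfy $a(\lambda)=b(\lambda)=0$ and
$$
\inf\left\{\frac{a(x)}{b(x)}: b(x)>0\right\}=\alpha .
$$
\end{lemma}

Given two automata $\mathcal A$ and $\mathcal B$, let $B$ be the set of all bitstrings of some fixed length. We take the length large enough that the edges of the automata can be identified with distinct elements of $B$ beginning with 1. For positive integers $h$ and $k$, let
$$
A=\bits^h\times B\times\bits\times\bits^k,\qquad N=\log|A|.
$$
The four fields of a character of $A$ are its \emph{switch}, its \emph{control symbol}, its \emph{stop bit}, and its \emph{data}.

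A \emph{token} is a nonempty string over $A$ in which the last character, and no other, has stop bit 1. A uniformly random sequence over $A$ splits into independent tokens with law $\mu(u)=|A|^{-|u|}$ and mean length 2.

\begin{definition}[locks, keys, and answers]
A token is an \emph{$x$-key} if its control symbols spell an accepting path of $\mathcal A$ on $x$. It is an \emph{$x$-lock} if its control symbols, read backward, spell an accepting path of $\mathcal B$ on $x$. A token $v$ \emph{answers} a token $u$ if
\begin{itemize}
\item $|v|=|u|$, and the data fields of $v$ are those of $u$ in reverse order;
\item for every $x$, if $u$ is an $x$-lock, then $v$ is an $x$-key.
\end{itemize}
\end{definition}

A finite automaton can check this relation while reading either token forward and the other backward. Note that
\begin{equation}
\label{eq-mass}
\mu(x\text{-keys})=a(x)\,(2|B|)^{-|x|},\qquad \mu(x\text{-locks})=b(x)\,(2|B|)^{-|x|}.
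\end{equation}

\subsection{Pushdown gambling on marked sequences}
\label{sec-gambler}

Fix a rational $0<d<1$ and a left-c.e.\ real $r>\frac12$. Choose a rational $\tau>0$ with $0<1+\tau-r<\frac12$, and then a rational $0<\kappa<1$ such that
$$
\theta=\frac{1+\tau-r}{\kappa}\in\left(\tfrac25,\tfrac12\right).
$$
The number $\alpha=\theta/(1-\theta)$ is right-c.e.\ and lies in $(\frac23,1)$. Let $\mathcal A$ and $\mathcal B$ be given by Lemma \ref{lem-ratio}.

Take $h=1$. Choose $l$ so that $N=dl$, $t=\tau N$, and $k=\kappa N$ are integers, $k\ge2$, and $B=\bits^{N-k-2}$ is large enough for section \ref{sec-locks}. Since $N<l$, we may identify $A$, together with two markers $c$ and $c'$, with a subset of $\bits^l$.

A \emph{reply} to a token $u$ is a string of one of two forms:
\begin{itemize}
\item a token $v$ that answers $u$, where the first switch of $v$ equals the last switch of $u$;
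\item two tokens $wv$, where $v$ answers $u$ and the first switch of $w$ differs from the last switch of $u$.
\end{itemize}
We call $w$ \emph{idle}, and in both cases we call the characters of $v$ \emph{copied}. A \emph{round} is a string
$$
u_1u_2\cdots u_m\ c\ y_m\cdots y_2y_1\ c'\qquad(m\ge0)
$$
in which each $u_i$ is a token and $y_i$ is a reply to $u_i$.

The gambler $P$ expects a concatenation of rounds. It pushes the characters of $u_1\cdots u_m$, flagging the first character of each token. After $c$, it pops one character for each copied character and checks the replies in its finite control. If a check fails or the input otherwise departs from the format, $P$ enters a sink in which it always bets everything on 0.

Outside the sink, $P$ assigns the following probability to each possible next character in $A$:
$$
\begin{cases}
2^{-t-N} & \text{if the character would not be in a copied position,}\\
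2^{k-t-N} & \text{if it would, and its data agree with the top of the stack,}\\
0 & \text{otherwise.}
\end{cases}
$$
Whether the position is a copied one depends only on the state, the top of the stack, and the character's own switch. These probabilities therefore sum to $2^{-t}$, and $P$ divides the remainder equally between $c$ and $c'$. It bets the resulting conditional probabilities on the $l$ bits of the character. No $\lambda$-transitions are needed.

The gambler saves $k$ bits on each copied character, so it prefers sequences with few idle tokens. But a sequence of finite-state dimension $d$ must contain locks and keys at their natural frequencies, and keys are scarcer than locks by a factor approaching $\alpha$. The replies must therefore be at least $1/\alpha$ times as long as the string that they remove from the stack. The next two lemmas show that this is the exact constraint.

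\begin{lemma}
\label{lem-lower}
If $\dimFS(S)\ge d$, then $\dim_P(S)\ge rd$.
\end{lemma}

\begin{lemma}
\label{lem-upper}
There is a sequence $S$ with $\dimFS(S)=d$ and $\dim_P(S)\le rd$.
\end{lemma}

Lemmas \ref{lem-leftce}, \ref{lem-lower}, and \ref{lem-upper} together give our main theorem.

\begin{theorem}
\label{thm-main}
Let $0<d<1$ be rational and let $r>\frac12$ be real. There is a PDG $P$ with $\varphi_d(P)=r$ if and only if $r$ is left-c.e. In that case $P$ can be chosen to have no $\lambda$-transitions and to attain its factor on a sequence of finite-state dimension exactly $d$.
\end{theorem}

\begin{corollary}
\label{cor-complete}
For every rational $0<d<1$, the set of PDGs $P$ with $\varphi_d(P)<1$ is $\Sigma^0_2$-complete.
\end{corollary}

\subsection{Pushdown gambling on normal sequences}

The gambler above goes broke on every normal sequence. Such a sequence contains every marker and every incorrect reply with positive frequency, so a gambler must be able to recover from them. Recovery costs us a constant factor in the count of locks and keys, but what remains is enough for undecidability.

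\begin{theorem}
\label{thm-normal}
Let $\epsilon>0$ be rational. From a Turing machine $M$ one can compute a PDG $P$, with $\lambda$-transitions, such that
\begin{enumerate}
\item if $M$ does not halt, then $\varphi_1(P)<\frac12+\epsilon$;
\item if $M$ halts, then $\varphi_1(P)>1$, so the capital of $P$ tends to 0 on every normal sequence.
\end{enumerate}
In particular, it is undecidable whether a given PDG succeeds on some normal sequence.
\end{theorem}

\section{Conclusion}
\label{conclusion}

For rational $0<d<1$, the only restriction on a separation factor above $\frac12$ is that it can be computably approximated from below. We have not addressed whether factors at most $\frac12$ occur, which is closely tied to the second question of \cite{dn}. Our exact construction relies on markers that can be made rare, and this leaves open the corresponding statement for normal sequences.

\begin{question}
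Is every left-c.e.\ real greater than $\frac12$ equal to $\varphi_1(P)$ for some PDG $P$?
\end{question}

In Theorem \ref{thm-main}, $d$ is the largest finite-state dimension of any sequence on which our gambler survives. The uncomputability may be confined to such exceptional values of $d$.

\begin{question}
For a fixed PDG $P$, is $\varphi_d(P)$ computable or infinite for all but finitely many rational $d$?
\end{question}

\newpage
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-normal}]
For part 1, let $f(i)$ be the indicator that $w$ starts at position $i$, minus $|A|^{-|w|}$. Let $f_L(i)$ be the average of $f(i),\dots,f(i+L-1)$. For fixed $L$, the sums of $f$ and $f_L$ over $I_n$ differ by $O(L)$ per interval, and hence by $o(n)$. By normality, $\frac1n\sum_{i\le n}|f_L(i)|$ converges to the expectation of $|f_L(1)|$ for a uniformly random sequence over $A$. This expectation tends to 0 as $L\to\infty$, by the law of large numbers.

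For part 2, each switch or insertion changes the number of occurrences of a fixed string by $O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-leftce}]
Fix $P$, $d$, and a rational $s\ge0$. We express the inequality $d\,\varphi_d(P)\le s$ as a conjunction of uniformly decidable conditions. As in \cite{cv}, the method is to pump finite runs.

\medskip\noindent\emph{Tests.}
For $j\ge1$ and $f:\bits^j\to\Q$ with $\sum_u2^{-f(u)}<1$, define the \emph{test}
$$
G(w)=\frac1j\sum_{i=1}^{|w|-j+1}f(w[i..i+j-1])-d|w|.
$$
The entropy of a distribution $\pi$ on $\bits^j$ is the infimum of $\sum_u\pi(u)f(u)$ over such $f$. Apply Lemma \ref{lem-entropy} with $l=1$, passing to subsequences along which the empirical distributions converge. This gives
\begin{equation}
\label{eq-tests}
\dimFS(S)\ge d\iff \liminf_{n\to\infty}G(S_n)/n\ge0\ \text{ for every test } G.
\end{equation}
Enumerate the tests effectively as $G_1,G_2,\dots$. We can compute positive integers $C_i$ such that $|G_i(w)|\le C_i|w|$ and $|G_i(uv)-G_i(u)-G_i(v)|\le C_i$ for all strings $u,v,w$.

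\medskip\noindent\emph{Loops.}
Delete from $P$ each transition that reads a bit on which the bet is 0. Regard a run $w$ as a string of transitions. We write $|w|$ for the number of bits that it reads, $G_i(w)$ for the value of the test on those bits, and $\loss(w)$ for the loss incurred.

The \emph{head} of a configuration is its state and top stack symbol. A \emph{loop} at a head is a run that starts and ends with that head and never takes the stack below its initial height. The loops at a head are closed under concatenation and form an effectively context-free language. The set of reachable heads is computable. In an infinite run there are infinitely many times after which the stack never drops below its current height, and infinitely many of these have the same head. So every infinite run is a finite run followed by infinitely many loops at one reachable head.

\medskip\noindent\emph{Schemes.}
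For each reachable head, take a grammar in Chomsky normal form for the \emph{marked loops} $x\diamond y$, where $xy$ is a loop at that head. For each nonterminal $X$, let $K_0(X)=\emptyset$. Let $K_{j+1}(X)$ consist of the strings $[u]\,w\,[v]$ such that
\begin{itemize}
\item $u$ and $v$ are terminal strings with $X\Rightarrow^*uXv$, and
\item either $w$ is a terminal and $X\to w$ is a rule, or $w\in K_j(Y)K_j(Z)$ for a rule $X\to YZ$.
\end{itemize}
These languages are effectively context-free. A \emph{scheme} is a member of $K_j(X)$, where $X$ is the start symbol and $j$ is the number of nonterminals. Schemes have three properties.

First, every marked loop is obtained by erasing the brackets of a scheme. Indeed, in a derivation tree with root $X$, choose an occurrence of $X$ with no other below it. Its subtrees use fewer nonterminals, and induction applies.

Second, there is a constant $C$, depending only on $P$, such that a scheme has at most $C$ bracketed factors and at most $C$ terminals outside them.

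Third, for every $R\ge1$, replacing each factor $[u]$ by $u^R$ gives a marked loop. In particular, $\diamond$ lies outside the brackets.

Let a scheme have bracketed factors $u_1,\dots,u_m$, of which $u_1,\dots,u_g$ precede $\diamond$, and put $n=|u_1|+\dots+|u_g|$. Define $\loss_k$ by effectively replacing the loss of each reading transition with a rational within $\frac1{3k}$ of it. Call the scheme \emph{$k$-good} if
\begin{align}
n&\ge k\max_{i\le k}C_i,\label{eq-g1}\\
\sum_{j\le g}\loss_k(u_j)&\le\Big(s+\frac1k\Big)n,\label{eq-g2}\\
\sum_{j\le j'}G_i(u_j)&\ge-\frac1k\Big(n+\sum_{j\le j'}|u_j|\Big)\qquad(i\le k,\ 0\le j'\le m).\label{eq-g3}
\end{align}
A finite transducer can label each bracketed transition with the index of its factor, its side of $\diamond$, and any fixed number of preceding bits of that factor. After this labeling, the conditions are rational linear inequalities in character counts. So it is decidable whether a $k$-good scheme exists. It remains to prove that
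$$
d\,\varphi_d(P)\le s\iff\text{for every $k$, some reachable head has a $k$-good scheme.}
$$

\medskip\noindent\emph{From sequences to schemes.}
Given $k$, choose $S$ with $\dimFS(S)\ge d$ and $\dim_P(S)<s+\frac1{3k}$. Delete an initial part of its run so that the rest is a concatenation of loops at one head. By \eqref{eq-tests}, every prefix $w$ of the rest satisfies $G_i(w)\ge-|w|/k-O(1)$ for $i\le k$. There are also arbitrarily long prefixes $x$ with $\loss(x)<(s+\frac1{3k})|x|$.

Extend such an $x$ along the run to a loop $xy$, and take a scheme for $x\diamond y$. By the second property, $n=|x|-O(1)$, and each sum in \eqref{eq-g2} and \eqref{eq-g3} differs by $O(1)$ from the corresponding value on a prefix of $xy$. None of these constants depends on $x$ or $y$. The scheme is therefore $k$-good when $x$ is long enough.

\medskip\noindent\emph{From schemes to sequences.}
Some reachable head has a $k$-good scheme for infinitely many $k$. Fix one for each such $k$, and write $n_k$ for its value of $n$. Let $w_{k,R}$ be the loop obtained by raising its bracketed factors to the power $R$, and let $x_{k,R}$ be the part before $\diamond$. Then $Rn_k\le|x_{k,R}|\le Rn_k+C$. We claim that, for $R$ above a threshold depending on $k$,
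\begin{equation}
\label{eq-pumped}
\loss(x_{k,R})\le\Big(s+\frac2k\Big)|x_{k,R}|,\qquad
G_i(w)\ge-\frac{C+2}{k}\big(|x_{k,R}|+|w|\big)
\end{equation}
for all $i\le k$ and all prefixes $w$ of $w_{k,R}$.

The first inequality follows from \eqref{eq-g2}. For the second, $w$ consists of $R$ copies of each of $u_1,\dots,u_{j-1}$, then $\xi R$ copies of $u_j$ for some $j$ and $0\le\xi\le1$, and a number of other transitions that is bounded independently of $R$. Hence
$$
G_i(w)\ge R\big(G_i(u_1)+\dots+G_i(u_{j-1})+\xi G_i(u_j)\big)-CRC_i-O(1).
$$
The expression in parentheses is a convex combination of two sums from \eqref{eq-g3}, so the first term is at least $-(Rn_k+|w|)/k$. By \eqref{eq-g1}, $CRC_i\le CRn_k/k$. The $O(1)$ term is at most $Rn_k/k$ for large $R$. This proves \eqref{eq-pumped}.

Now build an infinite run, starting with a long run that ends in the chosen head. When $T$ bits have been read, choose one of our indices $k$ and append $w_{k,R}$ with $R=\lceil\sqrt k\,T/n_k\rceil$. Let $k$ tend to infinity so slowly that $R$ is always above its threshold and $T\ge n_k+C$. Then
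$$
\sqrt k\,T\le|x_{k,R}|\le2\sqrt k\,T,
$$
and $T$ at least doubles at each step. Let $S$ be the sequence read.

At the end of $x_{k,R}$, the total loss is at most $O(T)+(s+\frac2k)|x_{k,R}|$, and $T=o(|x_{k,R}|)$. So $\dim_P(S)\le s$.

Fix $i$. Once $k\ge i$, \eqref{eq-pumped} gives $G_i(w_{k,R})\ge-2(C+2)|w_{k,R}|/k$. Summing over the $O(\log T)$ steps gives $G_i(S_T)\ge-o(T)$ at the ends of steps. For a prefix $w$ of the next loop, \eqref{eq-pumped} gives
$$
G_i(w)\ge-\frac{2(C+2)}{\sqrt k}\,T-\frac{C+2}{k}\,|w|=-o(T+|w|).
$$
By \eqref{eq-tests}, $\dimFS(S)\ge d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-ratio}]
For $0<\gamma<1$, let
$$
g(\gamma)=\min_{T\ge0}\left(e^{\gamma T}+e^{-T}\right)=(1+\gamma)\,\gamma^{-\gamma/(1+\gamma)}.
$$
The minimum is attained at a positive $T$, and $g$ is a computable increasing bijection from $(0,1)$ to $(1,2)$. Fix $\gamma$ with $g(\gamma)=\frac32\alpha$. The set of pairs $(p,q)$ of positive integers with $p/q>\gamma$ is c.e., uniformly in the given program. Let $D(p,q,\vec y)$ be a polynomial defining this set, and put
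$$
R=p+qD^2.
$$
At all natural arguments we have $R\ge\gamma q$. Indeed, if $D=0$ then $R=p>\gamma q$, and otherwise $R\ge q$.

Let $R^+$ be $R$ with each coefficient replaced by its absolute value, and let $W=1+z+R^+$, where $z$ is a new variable. The polynomials $W$, $W-R$, and $W+q$ have natural coefficients and positive constant terms.

The input alphabet has one character for each variable, and a separator $\#$. Consider $x=x_1\#\cdots x_j\#$, where $j\ge1$ and no $x_i$ contains $\#$. Let $W_i$, $R_i$, and $q_i$ be the values obtained by setting each variable to the number of occurrences of its character in $x_i$. Define
$$
a(x)=2\prod_iW_i(W_i+q_i)+2\prod_iW_i(W_i-R_i),\qquad
b(x)=3\prod_i(W_i-R_i)(W_i+q_i),
$$
and let $a$ and $b$ vanish on all other strings. By the closure properties in section \ref{prelim}, both functions count the accepting paths of automata that we can compute.

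With $T=\sum_iq_i/W_i$, we have
$$
\frac32\cdot\frac{a(x)}{b(x)}=\prod_i\Big(1-\frac{R_i}{W_i}\Big)^{-1}+\prod_i\Big(1+\frac{q_i}{W_i}\Big)^{-1}\ \ge\ e^{\gamma T}+e^{-T}\ \ge\ \frac32\alpha .
$$
Conversely, fix a zero $(p,q,\vec y)$ of $D$, and let $T>0$ attain the minimum defining $g(\gamma)$. Take $j$ identical blocks encoding this zero and $z=\lfloor jq/T\rfloor$. As $j\to\infty$, the left side tends to $e^{(p/q)T}+e^{-T}$. Since $p/q$ can be arbitrarily close to $\gamma$, the infimum of $a/b$ is $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-lower}]
We may assume that the loss is finite on all prefixes of $S$. Then $P$ never enters the sink, since a sequence ending in zeros has finite-state dimension 0. Read $S$ as a sequence over $A\cup\{c,c'\}$. If its first $n$ characters include $M_n$ copied characters and $m_n$ markers, the loss on them is
\begin{equation}
\label{eq-loss}
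(N+t)n-kM_n+O(m_n).
\end{equation}
Since $(N+t-k\theta)/l=d(1+\tau-\kappa\theta)=rd$, it suffices to show that $m_n=o(n)$ and $\limsup M_n/n\le\theta$. If some round never ends, then $m_n$ and $M_n$ are bounded. So assume that $S$ is an infinite concatenation of rounds.

\medskip\noindent\emph{$S$ is normal over $A$.}
Let $\nu$ be a stationary measure on two-sided sequences that is a limit point of the empirical measures of the prefixes of $S$. By Lemma \ref{lem-entropy}, $\nu$ has entropy at least $dl=N$ per character. An ergodic component of $\nu$ without markers has entropy at most $N$, with equality only for the uniform measure on $A^\Z$. We show that components with markers have entropy less than $N$.

Give each string $w$ the weight $2^{-N|w|}$. The tokens have total weight 1. The answers to a fixed token have total weight at most $2^{-k}$, so the replies to it have total weight at most $2^{1-k}\le\frac12$. The total weight of all rounds is therefore
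$$
Z\le2^{-2N}\sum_{m\ge0}2^{-m}<1.
$$
In $S$ the markers $c$ and $c'$ alternate, and consecutive occurrences of $c'$ delimit a round. So in a component with markers, almost every sequence is a concatenation of rounds. Induce on the occurrences of $c'$, and let $\mathbf w$ be the next round. Its mean length is finite by Kac's formula. By Abramov's formula and Gibbs' inequality, the entropy of the component is at most
$$
\frac{H(\mathbf w)}{\mathbb E|\mathbf w|}\le\frac{N\,\mathbb E|\mathbf w|+\log Z}{\mathbb E|\mathbf w|}<N.
$$
It follows that every limit point $\nu$ is the uniform measure on $A^\Z$. Thus $S$ is normal over $A$, and $m_n=o(n)$.

\medskip\noindent\emph{Counting locks and keys.}
Among the first $n$ positions, let $I_n$ be the set of those whose characters have been pushed and then popped, and let $J_n$ be the set of those that belong to replies. These sets are disjoint, $|I_n|=M_n$, and each is a union of at most $m_n+1=o(n)$ intervals.

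Fix $x$ with $b(x)>0$. Except next to markers, a new token begins exactly after each stop bit 1. By Lemma \ref{lem-normal}, $I_n$ contains $\frac12\mu(x\text{-locks})|I_n|+o(n)$ tokens that are $x$-locks, and $J_n$ contains $\frac12\mu(x\text{-keys})|J_n|+o(n)$ tokens that are $x$-keys. Each popped $x$-lock is answered by its own $x$-key. By \eqref{eq-mass},
$$
b(x)M_n\le a(x)|J_n|+o(n)\le a(x)(n-M_n)+o(n).
$$
So $\limsup M_n/n\le a(x)/(a(x)+b(x))$. The infimum of this bound over $x$ is $\alpha/(1+\alpha)=\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-upper}]
We construct $S$ at random, by a form of rejection sampling. Let $\rho=1/\alpha-1\in(0,\frac12)$, and let $Y$ be a uniformly random sequence over $A$. We cut $Y$ into strings $y_1,y_2,\dots$ and choose tokens $u_1,u_2,\dots$ so that $y_i$ is a reply to $u_i$.

To produce one pair $(u,y)$, read the next token $w$ of $Y$. If its first control symbol begins with 0, declare $w$ idle with probability $2\rho$. If $w$ is idle, let $v$ be the following token and put $y=wv$. Otherwise put $y=v=w$.

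The token $w$ is idle with probability $\rho$, independently of its length. So $|v|$ has the same law as the length of a $\mu$-random token, and $\mathbb E|y|=2+2\rho$. A key is never declared idle. By \eqref{eq-mass} and the choice of the automata, for every $x$,
$$
\Pr[v\text{ is an $x$-key}]=(1+\rho)\,\mu(x\text{-keys})=\frac{\mu(x\text{-keys})}{\alpha}\ge\mu(x\text{-locks}).
$$

Now choose $u$, of length $|v|$, as follows.
\begin{itemize}
\item If $v$ is an $x$-key, then with probability $\mu(x\text{-locks})/\Pr[v\text{ is an $x$-key}]$ give $u$ the control symbols of a $\mu$-random $x$-lock. In all other cases give it the control symbols of a $\mu$-random token of length $|v|$ that is not a lock.
\item Give $u$ the data fields of $v$ in reverse order.
\item Let the last switch of $u$ be the first switch of $w$, complemented if $w$ is idle. Choose the other switches uniformly.
\end{itemize}
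Then $y$ is a reply to $u$. The first step gives the correct probability to each length and to the control string of each lock, and therefore to every control string. It does not look at the data or switches of $Y$, and neither does the decision to declare $w$ idle. So, given the control string of $u$, its data and switches are uniform and independent. Hence $u$ has law $\mu$.

Repeating this gives independent, identically distributed pairs $(u_i,y_i)$ with $y_1y_2\cdots=Y$. Form the $j$th round of $S$ from the next $j$ pairs, listing the $u_i$ in decreasing order of index and the $y_i$ in increasing order.

The concatenation $X$ of the pushed parts is a fixed rearrangement of independent $\mu$-random tokens, so it is uniformly random. Almost surely, both $X$ and $Y$ are normal over $A$. The first $n$ characters of $S$ meet $O(\sqrt n)$ rounds, so $S$ is normal over $A$ by Lemma \ref{lem-normal}. By Lemma \ref{lem-entropy}, $\dimFS(S)=N/l=d$.

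By the strong law of large numbers, at the ends of rounds we almost surely have
$$
\frac{M_n}{n}\longrightarrow\frac{\mathbb E|v|}{\mathbb E|u|+\mathbb E|y|}=\frac1{2+\rho}=\theta .
$$
Equation \eqref{eq-loss} now gives $\dim_P(S)\le rd$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-complete}]
We have $\varphi_d(P)<1$ if and only if $\varphi_d(P)\le q$ for some rational $q<1$. This is a $\Sigma^0_2$ condition by Lemma \ref{lem-leftce}.

Let $E_i$ be the $i$th c.e.\ set. The set $\{i:E_i\text{ is finite}\}$ is $\Sigma^0_2$-complete \cite{soare}. Put $r_i=1-2^{-|E_i|}/100$, where $2^{-\infty}=0$. These reals are uniformly left-c.e., and the choice $\tau=\frac{21}{100}$, $\kappa=\frac12$ works for all of them. With $\tau$ and $\kappa$ fixed, the construction of section \ref{sec-gambler} is effective. It gives gamblers $P_i$ with $\varphi_d(P_i)=r_i$, which is less than 1 exactly when $E_i$ is finite.
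\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-normal}]
Apply Lemma \ref{lem-ratio} to the real that is $\frac34$ if $M$ halts and 1 otherwise. Replace each automaton by the product of five copies of itself, which raises $a$ and $b$ to the fifth power. If $M$ does not halt, then $a(x)\ge b(x)$ for all $x$. If $M$ halts, then $4a(x)<b(x)$ for some $x$, since $(\frac34)^5<\frac14$.

\medskip\noindent\textbf{The gambler.}
Use the alphabet $A$ of section \ref{sec-locks} with $k\ge h\ge18$, identified with all of $\bits^N$. Put $\eta=2^{-h}$. A token is a \emph{trigger} if its first switch is $1^h$. Under $\mu$ this event has probability $\eta$ and is independent of the length, control symbols, and data. The gambler has two modes.
\begin{itemize}
\item In \emph{push mode}, a trigger is discarded and changes the mode to pop mode. Any other token is pushed.
\item In \emph{pop mode}, a trigger is discarded. Any other token $v$ removes the top token $u$ from the stack. The pop is \emph{good} if $u$ answers $v$. Otherwise it is \emph{bad}, and the mode changes to push mode.
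\end{itemize}
Thus the keys are now on the stack and the locks are in the input. Whenever the stack is empty between tokens, the gambler is in push mode. During a pop, each character of $v$ is paired with the next character of $u$ from the top, as long as one remains. Any remainder of $u$ is removed by $\lambda$-transitions.

The gambler bets $(\frac13,\frac23)$ on every stop bit. On the data of a paired character, it bets according to the average of the uniform distribution and the point mass at the data on top of the stack. All other bets are uniform. Every character costs at most $N+2$, and a paired character with agreeing data costs at most $N+2-k$. Note also that
\begin{equation}
\label{eq-bad}
\text{a stretch of tokens that starts in push mode has no more bad pops than triggers.}
\end{equation}

\medskip\noindent\textbf{Suppose that $M$ does not halt.}
Let $\mu'$ be $\mu$ conditioned on not being a trigger. Since $a\ge b$, the choice of control symbols and data in the proof of Lemma \ref{lem-upper}, with $\rho=0$ and independent switches, gives a coupling of two $\mu'$-random tokens $u$ and $v$ in which $u$ answers $v$.

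Build $S$ at random in stages. The first half of stage $j$ consists of $j$ independent $\mu$-random tokens. Call those left on the stack the \emph{survivors}. Next comes a fixed trigger. The second half has one piece for each survivor $u$, from the top down. This piece consists of $i\ge0$ independent random triggers, where $i$ has probability $\eta^i(1-\eta)$, followed by a token $v$ drawn from the coupling given $u$. All pops in the second half are good, so the stage ends with an empty stack.

Given the past, each first-half token is a trigger with probability $\eta$, and a good pop with probability at most $2^{-k}\le\eta$. Each pop accounts for two tokens that do not survive. By \eqref{eq-bad} and the strong law for martingales, stages containing $T$ first-half tokens in all almost surely have $m$ survivors, where $(1-5\eta-o(1))T\le m\le T$.

Replacing the survivors by arbitrary non-triggers does not change which positions survive. So, given these positions, the survivors are independent with law $\mu'$. The concatenation of the second halves is therefore uniformly random, as is the concatenation of the first halves. By Lemma \ref{lem-normal}, $S$ is almost surely normal.

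These stages have $(2T+2m/(1-\eta))(1+o(1))$ characters, of which at least $(2-o(1))m$ are paired with agreeing data. The proportion is at least $\frac12-3\eta-o(1)$, so
$$
\dim_P(S)\le\frac{N+2-k(\frac12-3\eta)}{N}.
$$
Choose $h$ with $3\eta<\epsilon$. Since $N-k$ does not depend on $k$, we can then compute a $k$ for which this bound is less than $\frac12+\epsilon$.

\medskip\noindent\textbf{Suppose that $M$ halts.}
Fix $x$ with $4a(x)<b(x)$, and let $S$ be any normal sequence. Blocks of consecutive tokens occur in $S$ with the frequencies of independent $\mu$-random tokens. An \emph{arc} joins a pushed token to the token that pops it, and its length is measured in tokens. We claim that
\begin{equation}
\label{eq-arcs}
\lim_{R\to\infty}\limsup_{n\to\infty}\frac{\#\{\text{arcs longer than $R$ within the first $n$ tokens}\}}{n}=0 .
\end{equation}

\medskip\noindent\emph{A limit process.}
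If \eqref{eq-arcs} fails, there are $\delta>0$ and $n_j\to\infty$ such that the first $n_j$ tokens contain at least $\delta n_j$ arcs longer than $j$. Label each of these tokens as a trigger, a good pop, a bad pop, a \emph{temporary} push (popped within the first $n_j$ tokens), or a \emph{permanent} push. The empirical measures of the labeled tokens are tight. Along a subsequence they converge to a stationary process indexed by $\Z$, whose tokens are independent with law $\mu$.

Match the pushes and pops of this process as parentheses. Call a pop or a temporary push \emph{open} if it has no partner. Counting the arcs longer than $R$ from both of their ends, and then letting $R\to\infty$, gives
\begin{gather}
p:=\Pr[0\text{ is an open push}]=\Pr[0\text{ is an open pop}]\ge\delta,\label{eq-t1}\\
\Pr[0\text{ is an open good pop and an $x$-lock}]\le\Pr[0\text{ is an open push and an $x$-key}].\label{eq-t2}
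\end{gather}

Let $U$ be the event that an open push exists, and $D$ the event that an open pop exists. Both are shift-invariant. Conditioned on either one, the law of the tokens is stationary and absolutely continuous with respect to the ergodic measure $\mu^\Z$, so it equals $\mu^\Z$.

By recurrence, on $U$ there are open pushes arbitrarily far to the left, and on $D$ there are open pops arbitrarily far to the right. An unmatched push cannot precede an open pop. A permanent push cannot follow an open push, because it would block the removal of the latter. So, almost surely, a position that is neither a trigger nor an end of a finite arc is an open push on $U$, and an open pop on $D$.

\medskip\noindent\emph{Finite arcs are rare.}
Call a nonempty finite interval \emph{foldable} if its positions can be assigned the roles trigger, push, good pop, and bad pop so that
\begin{itemize}
\item the positions with the role of trigger hold triggers, and are at least as numerous as the bad pops;
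\item the pushes and pops form a balanced string of parentheses;
\item the first data field of each good pop equals the last data field of its partner.
\end{itemize}
This property depends only on the tokens. If an assignment has $i$ triggers and $g$ good pops, the interval has length $\ell\le3(i+g)$, and the assignment is valid with probability at most $\eta^{i+g}\le2^{-6\ell}$. There are $4^\ell$ assignments, so an interval of length $\ell$ is foldable with probability at most $16^{-\ell}$.

Say that position 0 is \emph{free} if no foldable interval contains 0 or starts at 1. This has probability at least
$$
1-\sum_{\ell\ge1}(\ell+1)16^{-\ell}>\tfrac12 .
$$
The same bound holds given that token 0 is an $x$-lock, since its switches and data remain uniform.

A single trigger is foldable, and by \eqref{eq-bad} so is the interval spanned by a finite arc. Hence if 0 is free, it is an open push on $U$ and an open pop on $D$. In the second case the pop is good. Otherwise the positions strictly between 0 and the next open pop would form a nonempty balanced stretch starting in push mode, and so a foldable interval starting at 1.

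It follows that $\frac12\Pr[U]\le p\le\Pr[D]$ and, by \eqref{eq-t2},
$$
\tfrac12\Pr[D]\,\mu(x\text{-locks})\le\Pr[U]\,\mu(x\text{-keys})\le2\Pr[D]\,\mu(x\text{-keys}).
$$
By \eqref{eq-t1}, $\Pr[D]>0$. So \eqref{eq-mass} gives $b(x)\le4a(x)$, a contradiction. This proves \eqref{eq-arcs}.

\medskip\noindent\emph{The loss.}
Cut $S$ into blocks of $L$ characters. For each block, let $\sigma$ be the nonempty top part of the stack at the start of the block that is inspected during the block. All but one of the symbols of $\sigma$ are popped during the block, so they belong to tokens whose arcs cross a block boundary.

Among $n$ characters, $O(Rn/L)$ such arcs have length at most $R$. By \eqref{eq-arcs}, the upper density of all such tokens tends to 0 as $L\to\infty$. So does the upper density of their characters, because by normality the fraction of characters lying in tokens longer than $j$ tends to 0 as $j\to\infty$. Hence the upper limit of the average of $|\sigma|$ over the blocks is $o(L)$.

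For the moment, replace the bets on stop bits by uniform bets. The loss on a block $w$ is then $-\log\pi_{q,\sigma}(w)$, where $q$ is the state at the start of the block and $\pi_{q,\sigma}(w)$ is the product of the bets made from $q$ with $\sigma$ on top of the stack. Set $\pi_{q,\sigma}(w)=0$ if reading $w$ would inspect more than $\sigma$. Each $\pi_{q,\sigma}$ has total mass at most 1 on $A^L$, and hence so does
$$
\pi=\frac1{|Q|}\sum_{q\in Q}\ \sum_{\sigma\in\Gamma^+}(2|\Gamma|)^{-|\sigma|}\,\pi_{q,\sigma}.
$$
The loss on the block is at least $-\log\pi(w)-\log|Q|-|\sigma|\log(2|\Gamma|)$. The blocks of $S$ are equidistributed in $A^L$, so by Gibbs' inequality the limiting average of $-\log\pi(w)$ is at least $NL$. Letting $L\to\infty$, we see that the loss per character has lower limit at least $N$.

Half of the stop bits of $S$ are 1, so the actual bets on them add $\frac12\log\frac98$ per character. Thus every normal $S$ has
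$$
\dim_P(S)\ge1+\frac{1}{2N}\log\frac98,
$$
and $\varphi_1(P)>1$.
\end{proof}

\end{document}
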